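\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[comma]{natbib}
\usepackage{hyperref}
\setenumerate{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Rational Inattention and Menu Variation:\\ When Can the Shannon Model Be Refuted?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a population of rationally inattentive decision makers with Shannon information costs. Priors and unit costs are heterogeneous but do not depend on the menu. Priors are correct and satisfy the standard condition for a unique optimum. The analyst observes only choice frequencies. We determine exactly which collections of menus can refute this model. If every $k$ menus together contain more than $k$ alternatives, for all $k\ge1$, then every dataset with positive choice probabilities is consistent with it. Otherwise the data must satisfy an explicit linear inequality. Around a cycle of $k$ binary menus, for instance, choice probabilities sum to at most $k-1/(k-1)$, and this bound is sharp. Random utility gives $k-1$. Frames that change the cost of attention by unknown amounts do not help: for data in the relative interior of the model, they add no restrictions and exclude no full-support distribution of ordinal preferences.
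\end{abstract}

\section{Introduction}

What do the choices of a population reveal about its attention? A standard dataset records how often each alternative is picked from each of several menus. When decision makers (DMs) are fully attentive, such data follow the random utility model (RUM), whose empirical content is well understood \citep{BM60,MR90}. \citet{ABKK}, henceforth ABKK, carry this analysis over to models of limited consideration with heterogeneous preferences, and test those models by varying menus and attention frames.

One leading theory is missing from their tests. Under rational inattention (RI), a DM chooses what to learn about her payoffs and pays for the information she acquires \citep{Sims03,MM15}. ABKK note that the aggregate implications of this theory are unknown, and they leave the case of a heterogeneous RI population open (their Section~5.3 and Appendix~C.4). The difficulty is that the analyst sees no states, payoffs, or priors, while each DM changes what she learns whenever the menu changes. It is not clear that such a model restricts the data at all.

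This paper determines when it does, for the Shannon cost. We assume that each DM has a correct prior and a unit cost that are the same in all menus, and that her prior satisfies the standard condition for a unique optimum. Heterogeneity is otherwise unrestricted.

First, the model has testable implications. Take $k\ge2$ alternatives and assign to each alternative $a$ a menu $A_a$ that contains $a$, contains another of the $k$ alternatives, and contains nothing outside them. Then every RI population satisfies
\begin{equation}\label{eq:cover}
\sum_{a}p(a,A_a)\le k-\frac1{k-1},
\end{equation}
where $p(a,A)$ is the probability of choosing $a$ from $A$ (Theorem~\ref{thm:cover}). In particular, the triangle inequality of RUM survives with $5/2$ in place of $2$. On a cycle of binary menus, these inequalities describe the closure of the model exactly (Theorem~\ref{thm:cycle}).

Second, and this is our main result, the model can be refuted only when one of these inequalities can be violated. Call a collection of menus \emph{sparse} if, for all $k\ge1$, any $k$ of them together contain at least $k+1$ alternatives. Every dataset with positive probabilities is generated by some RI population if and only if the collection is sparse (Theorem~\ref{thm:main}). Two menus that share two alternatives are enough to refute RUM. In contrast, no two menus, and no chain of nested menus, can refute RI. The answer also depends on what the default alternative is. ABKK's menus can refute RI when the default is a single alternative, but not when it pools sufficiently many unobserved ones (Corollary~\ref{cor:default}).

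Third, frames do not restore empirical content. Suppose that a frame changes only the unit cost of information, by an amount unknown to the analyst. Take any datasets in the relative interior of the model, one per frame, and any full-support distribution of preference orders. A single population generates those datasets and has that distribution of preferences (Theorem~\ref{thm:frames}).

Existing characterizations of RI use richer data. \citet{CD15}, \citet{CDL22}, and \citet{Denti22} observe choices state by state. \citet{DDMO17} and \citet{Lin22} use menus of acts whose state-contingent prizes are known. \citet{KZ26} and \citet{Wang26} obtain identification from covariates that shift payoffs or costs. The work closest to ours concerns the relation between RI and RUM. \citet{MM15} show by example that a new alternative can raise the probability of an old one. \citet{FMPS20} prove that RI is equivalent to additive random utility within a given menu. \citet{KA22} fit a special case of RI, with menu-dependent priors, into a model of random attention. To our knowledge, neither inequality~\eqref{eq:cover} nor a description of the menus on which heterogeneous RI is refutable has appeared before. We rely throughout on the known reduction of the Shannon problem to a log-optimal portfolio problem \citep{MM15,CDL19}.

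\subsection*{Outline}
Section~\ref{sec:model} sets up the model and derives its testable implications. Section~\ref{sec:design} contains the main theorem and the analysis of frames. Section~\ref{sec:conclusion} concludes. The appendix has the proofs.

\section{Environment -- Model}\label{sec:model}

Let $X$ be a set of $n\ge2$ alternatives. A default, if there is one, is an element of $X$. A \emph{design} $\cD$ is a nonempty collection of distinct subsets of $X$, called menus, each with at least two elements. A \emph{stochastic choice rule} is a list $P=(p_A)_{A\in\cD}$, where $p_A=p(\cdot,A)$ belongs to the simplex $\Delta(A)\subset\R^X$. The rule is \emph{positive} if $p(a,A)>0$ whenever $a\in A$, and \emph{deterministic} if every $p_A$ is a unit vector. We write $e_a$ for the unit vector at $a$, $q(S)=\sum_{a\in S}q_a$, and $V(\cC)$ for the union of the menus in a collection $\cC$.

\subsection{Rationally Inattentive Populations}

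A DM has a unit cost $\lambda>0$ and a prior $\mu$, with finite means, over payoff vectors $v\in\R^X$. Her payoffs are drawn from $\mu$. Facing $A$, she selects a distribution of her choice $\mathbf a\in A$ conditional on $v$ to maximize
\[
\E[v_{\mathbf a}]-\lambda I(v;\mathbf a),
\]
where $I$ is mutual information. Neither $\mu$ nor $\lambda$ depends on $A$. The analyst does not observe $v$, so only the marginal distribution $p_A$ of $\mathbf a$ matters.

Put $z_a=\exp(v_a/\lambda)$. By \citet{MM15}, $p_A$ maximizes
\begin{equation}\label{eq:F}
F(q)=\E[\log(q\cdot z)]
\end{equation}
over $\Delta(A)$. A vector $q\in\Delta(A)$ is a maximizer if and only if
\begin{equation}\label{eq:foc}
\E\left[\frac{z_a}{q\cdot z}\right]\le1\quad\text{for all }a\in A,\text{ with equality if }q_a>0;
\end{equation}
see \citet{CDL19} or \citet[Theorem~16.2.1]{CT06}. We maintain the following standard condition for every DM.

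\begin{assumption}[No redundancy]\label{as:nr}
There is no nonzero $h\in\R^X$ with $h(X)=0$ such that $h\cdot z=0$ almost surely.
\end{assumption}

The assumption makes $F$ strictly concave on $\Delta(X)$, so $p_A$ is unique. Some such condition is needed, because a DM who is always indifferent can generate any data.

\begin{definition}[RI-rule]
A rule is an \emph{individual RI-rule} if a single DM generates it. It is an \emph{RI-rule} if it is the average of individual RI-rules over a population. We denote these two sets by $\cS(\cD)$ and $\cK(\cD)$.
\end{definition}

Rules lie in a finite-dimensional space, so $\cK(\cD)$ is the convex hull of $\cS(\cD)$ whether or not populations are required to be finite.

\subsection{Characterization of Individual Behavior}

Fix a positive rule $P$. A \emph{bet} is a list $w=(w_A)_{A\in\cD}$, where $w_A\in\R^X$ is supported on $A$ and its entries sum to zero. Its payoff at $z\in\R^X_{++}$ is
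\[
G_w(z)=\sum_{A\in\cD}\frac{w_A\cdot z}{p_A\cdot z}.
\]
The bet is an \emph{arbitrage} if $G_w$ is nonnegative and not identically zero. A standard separation argument turns \eqref{eq:foc} into a condition on the data alone.

\begin{lemma}\label{lem:arb}
A positive rule is generated by a DM whose prior has full support on $\R^X$ if and only if it admits no arbitrage. Every arbitrage satisfies $\sum_Aw_A=0$.
\end{lemma}

Under RUM, $p(a,A)$ is at most the smallest probability with which $a$ wins a binary comparison within $A$. An RI DM satisfies this bound with the largest such probability.

\begin{lemma}\label{lem:pair}
For every DM, every menu $A$, and every $a\in A$,
\[
p(a,A)\le\max_{b\in A\setminus\{a\}}p(a,\{a,b\}).
\]
\end{lemma}

This lemma directs attention to binary menus. On a cycle of binary menus we can describe both individual and population behavior.

\begin{theorem}[Cycles]\label{thm:cycle}
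Let $X=\{1,\dots,k\}$ with $k\ge3$. Let $\cD$ consist of the menus $\{i,i+1\}$, with indices modulo $k$, and write $x_i=p(i+1,\{i,i+1\})$.
\begin{enumerate}
\item A positive rule is an individual RI-rule if and only if
\[
\max_i\sum_{j\ne i}\frac{x_i}{1-x_j}>1\qquad\text{and}\qquad\max_i\sum_{j\ne i}\frac{1-x_i}{x_j}>1.
\]
\item A rule belongs to the closure of $\cK(\cD)$ if and only if
\[
\frac1{k-1}\le\sum_ix_i\le k-\frac1{k-1}.
\]
\end{enumerate}
\end{theorem}

\begin{example}
The rule $x=(0.1,0.1,0.5)$ satisfies (i), so one DM generates it. It is not a RUM, since RUM requires $\sum_ix_i\ge1$.\footnote{ABKK (Appendix~C.4) use the equivalence in \citet{FMPS20} to argue that a representative RI DM with positive choice probabilities is consistent with RUM. That equivalence shifts utilities by a term that depends on the menu, namely $\log p(a,A)$ in the Shannon case. The example shows that it need not deliver one RUM for several menus.}
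\end{example}

\subsection{Testable Implications for the Population}

Lemma~\ref{lem:pair} carries the cycle bound over to menus of any size. The bound is linear, so it survives aggregation.

\begin{theorem}[Covering inequalities]\label{thm:cover}
Let $Y\subseteq X$ have $k\ge2$ elements. For each $a\in Y$, let $A_a\in\cD$ satisfy $a\in A_a\subseteq Y$. Then every RI-rule satisfies
\[
\sum_{a\in Y}p(a,A_a)\le k-\frac1{k-1}.
\]
For each $k\ge3$, no smaller constant is valid for all designs.
\end{theorem}

The same argument measures how much of RUM remains.

\begin{cor}\label{cor:rum}
For every RI-rule there is a distribution $\pi$ over linear orders on $X$ such that, for all $a\in A\in\cD$,
\[
p(a,A)\le1-\frac{\pi(a\text{ is ranked last in }A)}{n-1}.
\]
In particular, on binary menus every RI-rule is a mixture of a RUM, with weight $1/(n-1)$, and another stochastic choice rule. For $n\ge3$, no larger weight works for all RI-rules on all binary designs.
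\end{cor}

The weight of a model in such a mixture is the measure of fit proposed by \citet{AB21}.

\section{Designs and Frames}\label{sec:design}

\subsection{Which Designs Can Refute the Model?}

We say that a design \emph{can refute} RI if $\cK(\cD)$ is not dense in the set of all rules. By convexity, this holds if and only if some positive rule is not an RI-rule.

\begin{definition}[Sparse design]
A collection $\cD$ is \emph{sparse} if $|V(\cC)|\ge|\cC|+1$ for every nonempty $\cC\subseteq\cD$.\footnote{In combinatorics these collections are called hyperforests; see \citet{Lovasz70} and \citet{FKK03}. The counting arguments with tight subcollections in our proof are standard in that literature.}
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
For every design $\cD$, the following are equivalent:
\begin{enumerate}
\item $\cD$ is sparse;
\item every deterministic rule on $\cD$ is a limit of individual RI-rules;
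\item every positive rule on $\cD$ is an RI-rule;
\item no stochastic choice rule on $\cD$ violates a covering inequality.
\end{enumerate}
In (iii), the population can be taken to consist of finitely many types with finitely supported priors and $\lambda=1$.
\end{theorem}

Any two menus form a sparse design, as does any chain of nested menus. For $n\ge3$, any $n-1$ of the menus $X\setminus\{a\}$ form a sparse design, whereas all $n$ of them do not. A design with at least $n$ menus can always refute RI.

The hard implication is from (i) to (ii). Given a desired choice from each menu, sparsity leaves some alternative that is never to be chosen. A DM can still use it with small probability, and we exploit this in two ways. If the alternative is excellent in some rare states, its presence makes those states irrelevant to the comparison of the other alternatives. The DM can then behave in unrelated ways in menus with and without it. This is useless when it belongs to every menu. In that case we use the constraint that its probability be nonnegative to fix the choice in one menu, while barely disturbing the others. A counting argument shows that these two devices, with two ways of combining smaller designs, are always enough.

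Now suppose that the recorded default pools a set $O$ of alternatives that are always available. The analyst sees only their total probability, as with the outside good in demand analysis.

\begin{cor}[Defaults]\label{cor:default}
Let $O\subset X$ be nonempty, and let the menus be $A\cup O$, where $A$ ranges over a collection $\cA$ of nonempty subsets of $X\setminus O$. Suppose that $|\cC|-|V(\cC)|<|O|$ for every nonempty $\cC\subseteq\cA$. Then every positive rule over the nondefault alternatives and the pooled default is generated by an RI population. When $|O|=1$, the condition is also necessary.
\end{cor}

ABKK offer all $31$ nonempty subsets of five lotteries, each with a single default. Their design can therefore refute RI. If the default pooled $27$ or more alternatives, it could not. RUM would remain refutable, since pooling preserves regularity.

\subsection{Frames and Identification}

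In ABKK, a frame changes the difficulty of evaluating alternatives and leaves preferences fixed. The RI counterpart is that frame $f$ sets the unit cost to $\lambda_f$ and leaves each prior fixed. When payoffs have no ties, the population's \emph{distribution of preferences} is the distribution of the order that $v$ induces on $X$. It is the RUM that would describe choice if information were free.

\begin{theorem}[Frames]\label{thm:frames}
Let $\cD$ be any design, let $P_1,\dots,P_m$ lie in the relative interior of $\cK(\cD)$, and let $\pi$ be any full-support distribution over linear orders on $X$. There are costs $0<\lambda_1<\dots<\lambda_m$, common to all DMs, and a population with finitely many frame-independent priors, such that
\begin{enumerate}
\item the population generates $P_f$ at cost $\lambda_f$, for each $f$;
\item payoffs have no ties, and the distribution of preferences is $\pi$.
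\end{enumerate}
\end{theorem}

On a sparse design, $P_1,\dots,P_m$ can be any positive rules. The conclusion holds even though the analyst knows how the frames are ranked by cost. It contrasts with ABKK's identification theorem, which recovers full-consideration choice probabilities for their attention-index models.

\subsection{Discussion}

ABKK do not reject the logit attention model of \citet{BR16}. On menus of the kind they use, neither that model nor RI contains the other.

\begin{example}[Logit attention and choice overload]\label{ex:la}
Consider the menus $\{o,a\}$, $\{o,b\}$, and $\{o,a,b\}$, where $o$ is the default. Under logit attention, a subset $D$ of the available nondefault alternatives is considered with probability proportional to $\eta(D)$, and $o$ is chosen when $D$ is empty. Give $\emptyset,\{a\},\{b\},\{a,b\}$ the weights $1,t,1/t,t^2$, and let $b$ be preferred to $a$. As $t\to\infty$,
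\[
p(a,\{o,a\})+p(o,\{o,b\})+p(b,\{o,a,b\})\to3,
\]
whereas Theorem~\ref{thm:cover} bounds this sum by $5/2$.

In the other direction, the deterministic rule that picks $a,o,o$ from the three menus is a limit of individual RI-rules (Appendix~\ref{app:default}). By symmetry, so is the rule that picks $o,b,o$. Mixing them equally gives RI-rules whose default probabilities approach $1/2,1/2,1$. Thus an RI population can display choice overload. Logit attention cannot, because its default probability falls as the menu grows.
\end{example}

Our results have three limits. We do not give a complete list of inequalities for nonsparse designs other than binary cycles. Our constructions use rare states with large payoffs, so bounds on payoffs or known cost ratios may yield further restrictions. Finally, the inequalities are proved only for the Shannon cost, although the rationalization results apply to any class of costs that contains it.

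\section{Conclusion}\label{sec:conclusion}

With correct, menu-independent, nonredundant priors, the Shannon model restricts the choices of a heterogeneous population even when states and payoffs are unobserved. It can be refuted exactly when some $k\ge1$ menus together contain at most $k$ alternatives, and a covering inequality then supplies a test. On every other design, all positive data are consistent with the model, with or without frames of unknown cost.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:arb}}

Define the bounded continuous map
\[
\phi(z)=\left(\frac{z_a}{p_A\cdot z}-1\right)_{A\in\cD,\,a\in A}.
\]
By \eqref{eq:foc}, a DM generates the positive rule $P$ if and only if $\E[\phi(z)]=0$. For a bet $w$ we have $G_w=w\cdot\phi$. Conversely, for any vector $y$ we have $y\cdot\phi=G_w$, where $w_A=y_A-y_A(A)p_A$ defines a bet.

If a full-support prior generates $P$ and $G_w\ge0$, then $\E[G_w]=0$ forces $G_w\equiv0$. So there is no arbitrage.

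Suppose there is no arbitrage. Let $L$ be the linear span of the range of $\phi$, and let $C$ be the convex cone generated by that range. If $C\ne L$, some nonzero $y\in L$ satisfies $y\cdot\phi\ge0$. Since $y\in L$, this function is not identically zero, so it is the payoff of an arbitrage. Hence $C=L$. Take $\lambda=1$ and let $\mu_0$ be the standard normal distribution on $\R^X$. Then $-\E_{\mu_0}[\phi]=\sum_jm_j\phi(z_j)$ for finitely many $m_j\ge0$ and $z_j\in\R^X_{++}$. Add to $\mu_0$ an atom of mass $m_j$ at each $\log z_j$ and normalize. The resulting prior has full support, so it satisfies Assumption~\ref{as:nr}, and it generates $P$.

Finally, the payoff of an arbitrage attains its minimum, zero, at $z=(1,\dots,1)$. Its gradient there is $\sum_Aw_A$, which must vanish. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

For $x\in[0,1)$ and $t>0$, let
\[
g_x(t)=\frac{t-1}{1-x+xt}.
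\]
This function is concave in $t$ and bounded below. We may assume $p(a,A)>0$. Write $p_A=(1-x)e_a+xr$, with $x=1-p(a,A)$ and $r\in\Delta(A\setminus\{a\})$. By concavity and \eqref{eq:foc},
\[
\sum_{b:\,r_b>0}r_b\,\E[g_x(z_b/z_a)]\le\E\left[g_x\left(\frac{r\cdot z}{z_a}\right)\right]=\E\left[\frac{r\cdot z-z_a}{p_A\cdot z}\right]\le0.
\]
So $\E[g_x(z_b/z_a)]\le0$ for some $b\in A\setminus\{a\}$. For $s\in(x,1]$, concavity of the logarithm gives
\[
F((1-s)e_a+se_b)-F((1-x)e_a+xe_b)\le(s-x)\,\E[g_x(z_b/z_a)]\le0.
\]
The unique maximizer on $\Delta(\{a,b\})$ therefore puts weight at most $x$ on $b$. \qed

\subsection{Proof of Theorem~\ref{thm:cycle}}

We first prove a restriction that holds with or without positivity.

\begin{lemma}\label{lem:harm}
Fix a DM and distinct alternatives $1,\dots,k$, with $k\ge2$. Let $x_i=p(i+1,\{i,i+1\})$, with indices modulo $k$.
\begin{enumerate}
\item If $k\ge3$ and all $x_i<1$, then $\sum_{j\ne i}x_i/(1-x_j)>1$ for some $i$.
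\item $\sum_ix_i\ge1/(k-1)$ and $\max_ix_i\ge1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $b_i=1/(1-x_i)$ and $R=\sum_ib_i$. Suppose that $x_i\sum_{j\ne i}b_j\le1$ for all $i$. Define the symmetric matrix
\[
B_{ij}=\frac{b_ib_j}{R}-\mathbf 1(i=j)\,b_ix_i.
\]
Its rows sum to $b_i(1-x_i)=1$, and its off-diagonal entries are positive. Its diagonal entries are $(b_i/R)(1-x_i\sum_{j\ne i}b_j)\ge0$. Thus $B$ is doubly stochastic.

Fix $z\in\R^X_{++}$ and let
\[
r_i=\frac{z_i}{(1-x_i)z_i+x_iz_{i+1}},\qquad s_i=\frac{z_{i+1}}{(1-x_i)z_i+x_iz_{i+1}},\qquad G(z)=\sum_i(s_i-r_i).
\]
Then $\prod_ir_i=\prod_is_i$, $r_i=b_i(1-x_is_i)$, and $G(z)=\sum_ib_i(s_i-1)$.

We claim that $G(z)\le0$ implies $z_1=\dots=z_k$. If $G(z)\le0$, then $\bar s=\sum_jb_js_j/R\le1$. By the inequality between arithmetic and geometric means,
\[
r_i\ge b_i(\bar s-x_is_i)=\sum_jB_{ij}s_j\ge\prod_js_j^{B_{ij}}.
\]
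Multiplying over $i$ gives $\prod_ir_i\ge\prod_js_j$, so all these inequalities are equalities. Hence $\bar s=1$ and, for each $i$, the numbers $s_j$ with $j\ne i$ are equal. Since $k\ge3$, all $s_j$ equal $1$. This proves the claim.

Thus $G\ge0$, with equality only if $z_1=\dots=z_k$. On the other hand, \eqref{eq:foc} gives $\E[s_i]\le1=\E[r_i]$, so $\E[G]\le0$. Hence $z_1=z_2$ almost surely, contrary to Assumption~\ref{as:nr}.

(ii) If $k=2$, then $x_1+x_2=1$. If $k\ge3$ and either bound fails, then $(k-1)x_i+x_j<1$ for all $i\ne j$. So all $x_j<1$ and $x_i/(1-x_j)<1/(k-1)$, contrary to (i).
\end{proof}

\emph{Part (i) of the theorem.} Necessity follows from Lemma~\ref{lem:harm}(i), applied to both orientations of the cycle. For sufficiency, by Lemma~\ref{lem:arb} it is enough to exclude an arbitrage $w$. The condition $\sum_Aw_A=0$ forces $w_{\{i,i+1\}}=\gamma(e_{i+1}-e_i)$ for a common $\gamma\ne0$. Reversing the orientation exchanges the two hypotheses, so we may assume $\gamma>0$. Then $G_w(z)=\gamma\sum_jg_{x_j}(z_{j+1}/z_j)$. Choose $i$ with $\sum_{j\ne i}x_i/(1-x_j)>1$. Let $z_{j+1}/z_j\to0$ for all $j\ne i$, so that $z_{i+1}/z_i\to\infty$. Then
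\[
G_w(z)\to\gamma\left(\frac1{x_i}-\sum_{j\ne i}\frac1{1-x_j}\right)<0,
\]
a contradiction.

\emph{Part (ii).} Necessity follows from Lemma~\ref{lem:harm}(ii), in both orientations, by averaging. The two inequalities cut two corners off the cube $[0,1]^k$. The vertices of the remaining polytope are the nonconstant $0$--$1$ vectors, the points $e_i/(k-1)$, and the points $(1,\dots,1)-e_i/(k-1)$. It suffices to approximate each by individual RI-rules.

Every positive rule close to a nonconstant $0$--$1$ vector satisfies part (i), because $k-1\ge2$. Next take $x_i=1/(k-1)$ and $x_j=\epsilon$ for $j\ne i$. The two sums in part (i), at index $i$, equal $1/(1-\epsilon)$ and $(k-2)/\epsilon$. Both exceed $1$ for $\epsilon\in(0,1)$, and we let $\epsilon\to0$. The remaining vertices follow by reversing the orientation. \qed

\subsection{Proofs of Theorem~\ref{thm:cover} and Corollary~\ref{cor:rum}}

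Both inequalities are preserved by averaging, so consider one DM. Her behavior is defined on all menus. For $Y\subseteq X$ with $|Y|\ge2$ and $a\in Y$, put
\[
x_a(Y)=\min_{b\in Y\setminus\{a\}}p(b,\{a,b\}).
\]
Lemma~\ref{lem:pair} gives $1-p(a,A)\ge x_a(Y)$ for every menu $A$ with $a\in A\subseteq Y$. Draw an arrow from each $a\in Y$ to a minimizing $b$. These arrows contain a cycle of length between $2$ and $|Y|$. By Lemma~\ref{lem:harm}(ii),
\begin{equation}\label{eq:xY}
\sum_{a\in Y}x_a(Y)\ge\frac1{|Y|-1},\qquad\max_{a\in Y}x_a(Y)\ge\frac1{|Y|}.
\end{equation}
The first bound proves Theorem~\ref{thm:cover}. Sharpness follows from Theorem~\ref{thm:cycle}(ii).

For the corollary, build a random order from the bottom. Rank $a$ last with probability $x_a(X)/\sum_bx_b(X)$, which is at most $(n-1)x_a(X)$. Then, as long as the set $Y$ of unranked alternatives has at least two elements, give the lowest free position to some $a\in Y$ with $x_a(Y)\ge1/|Y|\ge1/(n-1)$. Such an $a$ exists by \eqref{eq:xY}.

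Fix $a\in A$. If $1-p(a,A)\ge1/(n-1)$, there is nothing to prove. Otherwise $a$ cannot be placed after the first step while all of $A$ is still unranked. So $a$ is last in $A$ only if it is last in $X$. This has probability at most $(n-1)x_a(X)\le(n-1)(1-p(a,A))$, as required.

On a binary menu the inequality reads $p(b,\{a,b\})\ge\pi(b\succ a)/(n-1)$, which gives the mixture. On the cycle of length $n$, a RUM component of weight $\alpha$ implies $\sum_ix_i\ge\alpha$. By Theorem~\ref{thm:cycle}(ii), no $\alpha>1/(n-1)$ works for all RI-rules. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{(ii) implies (iii).} The deterministic rules are the vertices of the polytope of all rules. So the convex set $\cK(\cD)$ is dense in that polytope and contains its relative interior, which is the set of positive rules. The approximating DMs constructed below have finite priors and $\lambda=1$. The same argument, applied to these DMs, gives the last sentence of the theorem.

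\emph{(iii) implies (iv).} This follows from Theorem~\ref{thm:cover} and continuity.

\emph{(iv) implies (i).} If $\cD$ is not sparse, take a minimal nonempty $\cC\subseteq\cD$ with $|V(\cC)|\le|\cC|$. It has at least two menus and its proper subcollections are sparse, so $|V(\cC)|=|\cC|$. By Hall's marriage theorem, there is a bijection $a\mapsto A_a$ from $V(\cC)$ to $\cC$ with $a\in A_a$. A rule with $p(a,A_a)=1$ for all $a\in V(\cC)$ violates a covering inequality.

The rest of this subsection shows that \emph{(i) implies (ii)}.

\subsubsection*{An auxiliary problem}

Here a collection may be empty and may contain singleton menus. Fix a choice function $c$, with $c(A)\in A$. Subcollections inherit $c$. So do collections obtained by deleting a never-chosen alternative from menus that all contain it.

Let $Z\subseteq X$ be nonempty and contain $c(\cD)=\{c(A):A\in\cD\}$. Define
\[
Q_Z(A)=\{q\in\R^X_+:\ q(Z)=1,\ q_a=0\text{ for }a\notin A\}.
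\]
Coordinates outside $Z$ are unbounded. They stand for small probabilities measured on a finer scale. A \emph{$Z$-objective} is a function
\[
F(q)=\sum_{j=1}^Jm_j\log(z_j\cdot q)+u\cdot q,
\]
where $J\ge1$, $m_j>0$, each $z_j\in\R^X_+$ is strictly positive on $Z$, and $u_a<0$ for $a\notin Z$. On $Q_Z(A)$ it is continuous and concave, with compact upper contour sets.

Call $F$ \emph{$\epsilon$-good} if, for each $A\in\cD$, every maximizer on $Q_Z(A)$ has $q_{c(A)}>1-\epsilon$. Call $\cD$ \emph{$Z$-realizable} if an $\epsilon$-good $Z$-objective exists for every $\epsilon>0$. We ultimately need the case $Z=X$, where $Q_Z(A)=\Delta(A)$.

All limits below are justified by the following fact. Unless we say otherwise, $T_\tau$ is the inclusion map.

\begin{lemma}[Stability]\label{lem:stab}
Let $U$ be a locally compact subset of a Euclidean space, and let $f:U\to\R$ be continuous with a nonempty compact set of maximizers. Let $N$ be a neighborhood of that set in $U$. For $\tau>0$, let $f_\tau$ be concave on a convex set $Q$, and let $T_\tau$ be a homeomorphism from $U$ onto a relatively open subset of $Q$. Suppose that, after positive affine transformations of the $f_\tau$, we have $f_\tau\circ T_\tau\to f$ uniformly on compact sets as $\tau\to0$. Then, for small $\tau$, every maximizer of $f_\tau$ lies in $T_\tau(N)$.
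\end{lemma}

\begin{proof}
Shrink $N$ to a compact neighborhood, and let $r$ maximize $f$. On the compact boundary $\partial N$ of $N$ in $U$, $f$ is bounded away from $f(r)$. So for small $\tau$, $f_\tau<f_\tau(T_\tau r)$ on $T_\tau(\partial N)$. A segment from $T_\tau r$ to a maximizer outside $T_\tau(N)$ would meet $T_\tau(\partial N)$. But concavity gives $f_\tau\ge f_\tau(T_\tau r)$ along that segment.
\end{proof}

An $\epsilon$-good $Z$-objective can always be taken in the \emph{normal form}
\begin{equation}\label{eq:normal}
F(q)=\Lambda(q)-q(X\setminus Z),\qquad\Lambda(q)=\sum_jm_j\log(z_j\cdot q),\qquad z_j\in\R^X_{++}.
\end{equation}
To see this, first rescale the coordinates outside $Z$ so that their linear coefficients equal $-1$. Next replace $\sum_{a\in Z}u_aq_a$ by $\tau^{-1}\log\sum_{a\in Z}(1+\tau u_a)q_a$, with $\tau$ small. Finally add a small positive number to every entry of every $z_j$. The first change does not affect goodness, and Lemma~\ref{lem:stab} covers the other two.

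\subsubsection*{Four constructions}

In each proof, $\epsilon>0$ is fixed. We write $q_S$ for the coordinates of $q$ in $S$, and $q_{-d}$ for $q$ with coordinate $d$ set to zero.

\begin{lemma}[Splitting]\label{lem:split}
Let $d\notin Z$. If $\cD_0=\{A\in\cD:d\notin A\}$ and $\cD_1=\{A\setminus\{d\}:d\in A\in\cD\}$ are $Z$-realizable, then so is $\cD$.
\end{lemma}

\begin{proof}
Let $F_i$ be $\epsilon$-good for $\cD_i$ and in normal form, with logarithmic part $\Lambda_i$. Write $\Lambda_0(q)=\sum_jm_j\log(z_j\cdot q)$, $M=\sum_jm_j$, and $H=X\setminus(Z\cup\{d\})$. We evaluate $F_1$ and $\Lambda_1$ with coordinate $d$ equal to zero. Consider the $Z$-objective
\[
F(q)=\sum_jm_j\log(z_j\cdot q_{-d}+Lq_d)+\tau\Lambda_1(q_Z,q_H/\tau)-q(H)-q_d.
\]
On a menu without $d$, $F$ does not depend on $L$, and $F-F_0=O(\tau\log(1/\tau))$ uniformly on compact sets. Fix $\tau$ small enough that $F$ is $\epsilon$-good on these menus.

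On a menu with $d$, as $L\to\infty$,
\[
F(q)-M\log L\to M\log q_d-q_d+\tau F_1(q_Z,q_H/\tau)
\]
uniformly on compact subsets of $\{q_d>0\}$. The limit is maximized exactly when $q_d=M$ and $(q_Z,q_H/\tau)$ maximizes $F_1$ on $Q_Z(A\setminus\{d\})$. By Lemma~\ref{lem:stab}, $F$ is $\epsilon$-good on these menus for large $L$.
\end{proof}

\begin{lemma}[Stacking]\label{lem:stack}
Let $Z$ be the disjoint union of nonempty sets $Z_0$ and $Z_1$. Let $\cD=\cD_0\cup\cD_1$, where each $\cD_i$ is $Z_i$-realizable and no menu in $\cD_0$ meets $Z_1$. Then $\cD$ is $Z$-realizable.
\end{lemma}

\begin{proof}
Let $F_i(q)=\Lambda_i(q)-q(X\setminus Z_i)$ be $\epsilon$-good for $\cD_i$ and in normal form. Write $\Lambda_0(q)=\sum_jm_j\log(z_j\cdot q)$ and $M=\sum_jm_j$. Consider the $Z$-objective
\begin{align*}
F(q)={}&\sum_jm_j\log\bigl(z_j\cdot q+\tau^{-2}q(Z_1)\bigr)+\tau\Lambda_1(q_{Z_1},q_{X\setminus Z_1}/\tau)\\
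&+(M-1)q(Z_0)-q(X\setminus Z).
\end{align*}
If $A\in\cD_0$, then $Q_Z(A)=Q_{Z_0}(A)$. On this set $F$ equals $F_0+\tau\Lambda_1$ up to a constant. So $F$ is $\epsilon$-good on $A$ for small $\tau$.

If $A\in\cD_1$, define for $r\in Q_{Z_1}(A)$
\[
T_\tau r=\frac{(r_{Z_1},\tau r_{X\setminus Z_1})}{s},\qquad s=1+\tau r(Z_0).
\]
This is a homeomorphism onto $\{q\in Q_Z(A):q(Z_1)>0\}$. At $q=T_\tau r$ we have $q(Z_1)=1/s$. The first sum in $F$ is then $-2M\log\tau-M\log s+O(\tau^2)$, and the second term is $\tau\Lambda_1(r/s)$. Hence, uniformly on compact sets,
\[
\frac{F(T_\tau r)+2M\log\tau}{\tau}\to-Mr(Z_0)+\Lambda_1(r)+(M-1)r(Z_0)-r(X\setminus Z)=F_1(r).
\]
Take a compact neighborhood $N$ of the maximizers of $F_1$ on which $r_{c(A)}>1-\epsilon$. Since $c(A)\in Z_1$, the same strict inequality holds on $T_\tau(N)$ for small $\tau$. Lemma~\ref{lem:stab} completes the proof.
\end{proof}

Taking $\cD_0=\emptyset$ shows that \emph{$Z$-realizability is preserved when $Z$ is enlarged}.

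\begin{lemma}[Gluing]\label{lem:glue}
Let $\cD=\cD_0\cup\cD_1$, where $V(\cD_0)\cap V(\cD_1)=\{x\}$ and $x\in Z$. If $\cD_0$ and $\cD_1$ are $Z$-realizable, then so is $\cD$.
\end{lemma}

\begin{proof}
Put $W_0=V(\cD_0)$ and $W_1=(X\setminus W_0)\cup\{x\}$. Let $S_i$ be the linear map that keeps the mass on $W_i$, moves the mass on $Z\setminus W_i$ to $x$, and deletes all other mass. Let $F_i$ be $\epsilon$-good for $\cD_i$. Each alternative outside $Z$ lies in exactly one $W_i$, so $F=F_0\circ S_0+F_1\circ S_1$ is a $Z$-objective. For $A\in\cD_i$ and $q\in Q_Z(A)$ we have $S_iq=q$ and $S_{1-i}q=e_x$. Thus $F$ equals $F_i$ on $Q_Z(A)$, up to a constant.
\end{proof}

\begin{lemma}[Removing a menu]\label{lem:cut}
Let $d\notin Z$ belong to every menu of $\cD$. Let $A^*\in\cD$, and suppose that every other menu meets $B=Z\setminus A^*$. If $\cD'=\{A\setminus\{d\}:A\in\cD,\ A\ne A^*\}$ is $Z$-realizable, then so is $\cD$.
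\end{lemma}

\begin{proof}
Let $F'$ be $\epsilon$-good for $\cD'$, and put $a^*=c(A^*)$. For $\theta,K>0$ define
\[
\ell(q)=q(B)-\theta\,q\bigl((Z\cap A^*)\setminus\{a^*\}\bigr),\qquad G(q)=F'(q_{-d})-K(q_d-\ell(q))^2.
\]
The function $G$ is continuous and has compact upper contour sets on each $Q_Z(A)$. We choose $\theta$, and then $K$, so that all its maximizers have $q_{c(A)}>1-\epsilon$.

Let $A\ne A^*$, and let $r$ maximize $F'$ on $Q_Z(A\setminus\{d\})$. By compactness there is $\gamma>0$ such that every $q$ in this set with $F'(q)\ge F'(r)-\gamma$ has $q_{c(A)}>1-\epsilon$. Pick $b\in A\cap B$ and put $r^\theta=(r+\theta e_b)/(1+\theta)$. Then $\ell(r^\theta)\ge0$, so $r^\theta+\ell(r^\theta)e_d$ belongs to $Q_Z(A)$. The value of $G$ there is $F'(r^\theta)$, which is at least $F'(r)-\gamma$ for small $\theta$. Since $G(q)\le F'(q_{-d})$, every maximizer of $G$ has $q_{c(A)}>1-\epsilon$, whatever the value of $K$. Fix $\theta$ small enough for all $A\ne A^*$.

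On $Q_Z(A^*)$ we have $\ell(q)=-\theta(1-q_{a^*})$. Since $q_d\ge0$,
\[
G(q)\le F'(q_{-d})-K\theta^2(1-q_{a^*})^2,\qquad G(e_{a^*})=F'(e_{a^*}).
\]
As $F'$ is bounded above, for large $K$ every maximizer has $q_{a^*}>1-\epsilon$.

It remains to replace $G$ by a $Z$-objective. With $y=q_d-\ell(q)$, replace $-Ky^2$ by
\[
\frac{2K}{\tau^2}\bigl[\log(q(Z)+\tau y)-\tau y\bigr].
\]
This converges to $-Ky^2$ uniformly on compact subsets of $\{q(Z)=1\}$. For $\tau<1$, the linear form inside the logarithm has nonnegative coefficients that are positive on $Z$. The linear term gives $q_d$ the coefficient $-2K/\tau<0$. So the result is a $Z$-objective, and it is $\epsilon$-good for small $\tau$.
\end{proof}

\subsubsection*{The induction}

\begin{lemma}\label{lem:ind}
For every choice function $c$, every sparse collection $\cD$ is $Z$-realizable for every nonempty $Z\supseteq c(\cD)$.
\end{lemma}

\begin{proof}
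Take a counterexample that minimizes $\sum_{A\in\cD}|A|$. It is nonempty. Since $Z$ can be enlarged, we may assume $Z=c(\cD)$. It has at least two menus, because otherwise $Z$ is a singleton and every $Z$-objective is $\epsilon$-good. Put $H=V(\cD)\setminus Z$. This set is nonempty, since $|Z|\le|\cD|<|V(\cD)|$.

Call a nonempty $\cC\subseteq\cD$ \emph{tight} if $|V(\cC)|=|\cC|+1$, and call a minimal tight collection an \emph{atom}. If tight collections $\cC$ and $\cC'$ share an alternative, their union is tight. Indeed, $|V(\cC)\cap V(\cC')|\ge|\cC\cap\cC'|+1$, by sparsity if they share a menu and trivially otherwise. So $|V(\cC\cup\cC')|\le|\cC\cup\cC'|+1$, and sparsity gives equality.

\medskip
\emph{Step 1: each $d\in H$ belongs to all menus of some atom.} The collection $\{A\setminus\{d\}:d\in A\in\cD\}$ is not sparse. Otherwise minimality and Lemma~\ref{lem:split} would make $\cD$ realizable. So there is a nonempty $\cC\subseteq\cD$, all of whose menus contain $d$, with $|V(\cC)|-1\le|\cC|$. This collection is tight, and any atom in it has the required property.

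\medskip
\emph{Step 2: $\cD$ is a connected union of atoms.} Call two atoms adjacent if they share an alternative. Let $\cT_1,\dots,\cT_h$ be the unions of the atoms in each connected component. Each $\cT_i$ is tight. The sets $W_i=V(\cT_i)$ are disjoint, and they cover $H$ by Step~1.

Suppose that for each $i$ some menu outside $\cT_i$ has its choice in $W_i$, and select one such menu for each $i$. Every alternative in $V(\cD)\setminus\bigcup_iW_i$ lies in $Z$, so we can also select a menu that chooses it. The selected menus have distinct choices, and none belongs to any $\cT_j$. Therefore
\[
|\cD|\ge\sum_{i=1}^h(|W_i|-1)+h+\Bigl|V(\cD)\setminus\bigcup_iW_i\Bigr|=|V(\cD)|,
\]
contrary to sparsity. So for some $i$, every menu outside $\cT_i$ has its choice outside $W_i$. If $\cT_i\ne\cD$, apply minimality and Lemma~\ref{lem:stack} with $\cD_0=\cT_i$, $\cD_1=\cD\setminus\cT_i$, $Z_0=Z\cap W_i$, and $Z_1=Z\setminus W_i$. This makes $\cD$ realizable. Hence $\cD=\cT_i$, and $\cD$ is tight.

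\medskip
\emph{Step 3: $\cD$ is an atom.} Suppose not. List the atoms so that each one after the first is adjacent to an earlier one. Let $\cA$ be the first atom at which the cumulative union equals $\cD$, and let $\cT$ be the union of the earlier atoms. Both are tight proper subcollections of $\cD$, and
\[
|V(\cT)\cap V(\cA)|=(|\cT|+1)+(|\cA|+1)-(|\cD|+1)=|\cT\cap\cA|+1.
\]
If $\cT\cap\cA$ were nonempty, it would be a tight proper subcollection of the atom $\cA$. So it is empty, and $V(\cT)\cap V(\cA)$ is a single alternative $x$. If $x\in Z$, apply Lemma~\ref{lem:glue}. If $x\notin Z$, apply Lemma~\ref{lem:stack} with $Z_0=Z\cap V(\cT)$ and $Z_1=Z\cap V(\cA)$. In both cases minimality makes $\cD$ realizable, a contradiction.

\medskip
\emph{Step 4: removing a menu.} The only atom is now $\cD$ itself. By Step~1, every menu contains $H$. Pick $d\in H$ and a menu $A^*$ that is minimal under inclusion. Every other menu contains an alternative outside $A^*$, which must lie in $Z$. Moreover, every nonempty $\cC\subseteq\cD\setminus\{A^*\}$ has $|V(\cC)|\ge|\cC|+2$, because it is not tight. So $\{A\setminus\{d\}:A\in\cD,\ A\ne A^*\}$ is sparse. By minimality and Lemma~\ref{lem:cut}, $\cD$ is realizable. This contradiction proves the lemma.
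\end{proof}

\subsubsection*{From objectives to decision makers}

Let $\cD$ be sparse, and let $c$ describe a deterministic rule. By Lemma~\ref{lem:ind} with $Z=X$ and \eqref{eq:normal}, there is an $\epsilon$-good objective $\sum_jm_j\log(z_j\cdot q)$ with all $z_j\in\R^X_{++}$. Add a small positive multiple of $\sum_a\log(q(X)+q_a)$. This preserves goodness and ensures that the vectors $z_j$ span $\R^X$.

Let $\lambda=1$, and let the prior put probability proportional to $m_j$ on the payoff vector $\log z_j$. This DM satisfies Assumption~\ref{as:nr}, and her function \eqref{eq:F} is proportional to the objective. Hence $p(c(A),A)>1-\epsilon$ for every $A\in\cD$. Letting $\epsilon\to0$ proves (ii). \qed

\subsection{Proofs for Corollary~\ref{cor:default} and Example~\ref{ex:la}}\label{app:default}

The condition in the corollary says exactly that $\{A\cup O:A\in\cA\}$ is sparse. Divide each recorded default probability equally among the elements of $O$ and apply Theorem~\ref{thm:main}. When $|O|=1$, nothing is pooled, so the same theorem gives necessity.

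For the example, take $Z=\{o,a\}$ and $d=b$ in Lemma~\ref{lem:split}. The collection $\cD_0$ consists of $\{o,a\}$, with choice $a$. The collection $\cD_1$ consists of $\{o\}$ and $\{o,a\}$, both with choice $o$. Each is realized by an objective that is linear on $Q_Z(X)$. So the design is $Z$-realizable, and hence $X$-realizable. The last part of the preceding proof supplies the DMs. \qed

\subsection{Proof of Theorem~\ref{thm:frames}}

Let $\cS_0$ be the set of individual RI-rules generated at unit cost by finitely supported priors without ties. This set is dense in $\cS(\cD)$. Indeed, rescale payoffs so that $\lambda=1$, and approximate $v$ in $L^1$ by finitely valued vectors without ties. Since $|\log(q\cdot e^v)-\log(q\cdot e^{v'})|\le\|v-v'\|_\infty$, the objectives converge uniformly on $\Delta(X)$. To secure Assumption~\ref{as:nr}, mix in a vanishing weight of a fixed finite prior without ties whose exponentiated support spans $\R^X$. The maximizers converge because the limiting maximizers are unique.

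Fix a linear order $\succ$ and rules $R_1,\dots,R_m\in\cS_0$, with priors $\mu_1,\dots,\mu_m$ and objectives $F_1,\dots,F_m$. Let $\mu_0$ be a point mass at a vector that represents $\succ$. For $t>1$, set $\lambda_f=t^{2f}$ and define a prior as follows. Draw $g\in\{0,\dots,m\}$ with probability proportional to $t^{-g}$, draw $v$ from $\mu_g$, and let the payoff vector be $t^{2g}v$. This prior has no ties. At cost $\lambda_f$ it satisfies Assumption~\ref{as:nr}, because of its component $g=f$. As $t\to\infty$, the induced order equals $\succ$ with probability tending to one.

In frame $f$, the objective on $\Delta(A)$ is a positive affine transformation of
\begin{align*}
F_f(q)&+\sum_{g<f}t^{f-g}\,\E_{\mu_g}\Bigl[\log\sum_{a\in A}q_a\exp\bigl(t^{2(g-f)}v_a\bigr)\Bigr]\\
&+\sum_{g>f}t^{f-g}\,\E_{\mu_g}\Bigl[\log\sum_{a\in A}q_a\exp\bigl(t^{2(g-f)}(v_a-\max_{b\in A}v_b)\bigr)\Bigr].
\end{align*}
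The first sum is $O(1/t)$, uniformly in $q$. The second lies between $(m/t)\log\min_{a\in A}q_a$ and $0$. If $q^t$ is the maximizer, it follows that $\liminf_tF_f(q^t)\ge F_f(q)$ for every $q$ in the relative interior of $\Delta(A)$. By continuity, $q^t$ converges to the unique maximizer of $F_f$ on $\Delta(A)$. So this DM's distribution of preferences and her $m$ rules converge to $(e_\succ,R_1,\dots,R_m)$, where $e_\succ$ is the point mass at $\succ$.

Let $C$ be the product of the simplex over linear orders and $m$ copies of $\cK(\cD)$. The convex hull of the points $(e_\succ,R_1,\dots,R_m)$ is dense in $C$, and the target $(\pi,P_1,\dots,P_m)$ lies in the relative interior of $C$. Hence finitely many of these points have a convex hull that contains a neighborhood of the target in the affine hull of $C$. The target stays in their convex hull when they are moved slightly within $C$. Apply the construction to each of them, with one sufficiently large $t$. The costs $\lambda_f=t^{2f}$ are then common to all the resulting DMs, and a mixture of these DMs attains the target exactly. \qed

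\end{document}
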